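# The Exact Energy-to-Peak Limit of Generalized Constant-Gain Filters for Lipschitz Differential Algebraic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized filter of Abbaszadeh feeds one copy of the plant nonlinearity through free constant gains. We determine what this structure can achieve when any finite order and any finite number of copies are allowed. The plant is an uncertain descriptor system of any index, possibly rectangular. The same gains must serve all state and output nonlinearities with a given joint global Lipschitz constant, known inputs included, and the peak is measured componentwise. Up to arbitrarily small changes in the Lipschitz constant and the attenuation level, a filter exists if and only if a convex storage function exists for the motions that produce no output. One planar example admits a filter with several copies but none of the original structure. Another admits a causal estimator but no constant-gain filter with any number of copies.

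*Keywords:* Energy-to-Peak Filtering, Descriptor Systems, Lipschitz Systems, Convex Storage Functions, Converse Theorems, DAE

## I. Introduction

Descriptor systems combine differential equations with algebraic constraints. Their filters usually contain a copy of the plant nonlinearity, connected through constant gains that are found from linear matrix inequalities (LMIs). Lu and Ho [2] treat square Lipschitz descriptor systems in this way. Berger and Lanza [3] allow rectangular systems and monotone nonlinearities. Sharma and Tomar [4] design functional $H_\infty$ filters under incremental quadratic constraints. For ordinary differential equations, refinements include dynamic gains [5], parameter-varying reformulations [6] and non-Euclidean norms [7]. These designs give sufficient conditions.

In energy-to-peak filtering, the largest estimation error is compared with the energy of the disturbance. For this problem Abbaszadeh [1] proposed a generalized structure, in which the copied nonlinearities enter through free matrices. This raises a question that an infeasible LMI cannot answer: *how far can the structure be taken?* One may raise the order, add algebraic loops, and evaluate the nonlinearity at several points. What is the best attenuation level that any such filter can guarantee?

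The closest exact result we know is that of Blanchini and Miani [8]. They characterize linear observers of enlarged order for linear parameter-varying systems by polyhedral Lyapunov functions. Their observers are scheduled by the measured parameter. In a Lipschitz system the corresponding parameter is a secant matrix between the true and estimated states, which is unknown. Sanfelice and Praly [9] use decrease of a Riemannian metric along output level sets, together with geodesic convexity of those sets, to obtain observers with state-dependent gains.

In this paper we show that the limit is set by convexity. A convex storage function yields a finite constant-gain filter with an arbitrarily small loss, and every constant-gain filter yields a convex storage function. The copies take the place of scheduling. Each copy estimates one linear functional of the state, and the coupling makes it behave well whenever its error is the largest. The coupling adapts the Lax–Friedrichs scheme for Hamilton–Jacobi equations [10]. The converse adapts the available-storage construction, which is known to produce norms for switched linear systems [11].

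Section II states the problem. Section III constructs the filter. Section IV proves the converse and identifies the optimal level. Section V gives three examples.

## II. Preliminaries and Problem Statement

We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, sum and maximum norms, $\|\cdot\|$ for the spectral norm, and $[a;b]$ for stacking. For convex $W$, $W'(\xi;v)$ is the one-sided directional derivative. Empty matrices are allowed.

Consider

$$
(\Sigma_s):\quad
\begin{aligned}
\tfrac{d}{dt}Ex&=(A+M_1F(t)N)x+\Phi(t,x)+Bw,\\
y&=(C+M_2F(t)N)x+\Psi(t,x)+Dw,\qquad z=Hx,
\end{aligned}
$$

where $x\in\mathbb R^n$, $H\ne0$, and $F$ is unknown and measurable with $\|F(t)\|\le1$. The pair $(E,A)$ need not be square or regular. Put $M=[M_1;M_2]$, with $M=0$ if $N=0$.

The known function $\Omega=[\Phi;\Psi]$ belongs to the class $\mathrm{Lip}_\gamma$, $\gamma>0$. This means that it is measurable in $t$, that $\Omega(\cdot,0)$ is locally square integrable, and that

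$$|\Omega(t,x)-\Omega(t,x')|\le\gamma|x-x'|.$$

Known inputs are included through $t$. Unlike [1], we do not require $\Omega(t,0)=0$; see Remark 2. A *trajectory* on $[0,T]$ has $x,w\in\mathcal L_2$ and $Ex$ absolutely continuous, and satisfies the equations almost everywhere.

Let the rows of $Y$ be an orthonormal basis of $(\operatorname{range}M)^\perp$, chosen so that $Y[E;0]=[E_1;0]$ with $E_1$ of full row rank $s$. Put $\xi=E_1x$, $\mathcal A=Y[A;C]$ and $\mathcal B=Y[B;D]$. Every trajectory satisfies

$$[\dot\xi;0]=R(t,x)+\mathcal Bw,\qquad R(t,x):=\mathcal Ax+Y\Omega(t,x)-Y[0;y(t)].\tag{1}$$

Subscripts 1 and 2 on $R,\mathcal A,\mathcal B$ denote the first $s$ rows and the remaining rows. For each $t,x,x'$ there is a matrix $U$ such that

$$R(t,x)-R(t,x')=(\mathcal A+U)(x-x'),\qquad\|U\|\le\gamma.\tag{2}$$

### A. Filter Structure

A *generalized filter* is a system

$$
(\Sigma_o):\quad \tfrac{d}{dt}E_Fx_F=A_Fx_F+B_Fy+\sum_{i}\mathcal E_i\,\Omega(t,S_ix_F),\qquad z_F=C_Fx_F,
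$$

with $(E_Fx_F)(0)=0$, a finite sum, and constant matrices of any size. We require a unique solution for every $T$, every $\Omega\in\mathrm{Lip}_\gamma$ and every $y\in\mathcal L_2[0,T]$. Feedthrough terms are represented by algebraic components of $x_F$. Thus the structure of [1] is a case with one copy.

### B. Disturbance Attenuation Level

Let $e=z-z_F$. The filter *attains* $(\gamma,\mu)$, where $0<\mu<\infty$, if there is $\rho<\infty$ such that

$$|e(t)|_\infty^2\le\mu^2\Big(\rho|Ex(0)|^2+\int_0^t|w|^2\Big)\quad\text{a.e.}\tag{3}$$

for all $\Omega\in\mathrm{Lip}_\gamma$, all $F$ and all trajectories. For scalar $z$ this is the usual peak. For vector $z$, the Euclidean peak differs by a factor of at most $\sqrt{\dim z}$.

Call a triple $(x,v,w)$ *$\gamma$-silent* if

$$\big|[v;0]-\mathcal Ax-\mathcal Bw\big|\le\gamma|x|,$$

and *strictly $\gamma$-silent* if the inequality is strict. The difference of two trajectories with the same output gives silent triples $(x,\dot\xi,w)$.

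**Definition 1.** *A $(\gamma,\mu)$-certificate is the square $W$ of a seminorm on $\mathbb R^s$ such that every strictly $\gamma$-silent triple satisfies*

$$W'(E_1x;v)\le|w|^2,\qquad |Hx|_\infty^2\le\mu^2W(E_1x).\tag{4}$$

We need two lemmas.

**Lemma 1** [12]**.** *If two real quadratic forms $q_0,q_1$ are simultaneously nonnegative only at the origin, then $q_0+\lambda q_1$ is negative definite for some $\lambda>0$.*

This is the strict form of Yuan's lemma, which says that $\min(q_0,q_1)\le0$ implies that a convex combination is negative semidefinite. Apply it to $q_j+\epsilon|\cdot|^2$ and perturb the weights.

Next, let $\nu$ be a strictly convex norm on $\mathbb R^d$. Its dual norm $h$ is $C^1$ away from the origin. If $h(\theta)=1$, the point $\xi_\theta=\nabla h(\theta)$ satisfies $\nu(\xi_\theta)=\theta^T\xi_\theta=1$.

**Lemma 2.** *For each $\epsilon>0$ there are a matrix $\Theta$ with finitely many rows $\theta_i^T$, $h(\theta_i)=1$, matrices $Q_i$ and row vectors $\ell_i$ such that*

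$$Q_i\Theta=I,\qquad \ell_i\Theta=0,\qquad \nu(\xi)\le(1+\epsilon)|\Theta\xi|_\infty,$$

$$|Q_i\eta-\xi_{\theta_i}|+\ell_i\eta\le\epsilon\quad\text{whenever }\eta_i=|\eta|_\infty=1.\tag{5}$$

**Proof.** Let $\delta>0$ with $\delta^2\le\epsilon$. Choose the $\theta_i$ so that the convex hull of the $\pm\theta_i$ contains $\{h\le(1+\delta^2)^{-1}\}$. Every vector $\vartheta$ then has a row $c(\vartheta)$ with

$$c(\vartheta)\Theta=\vartheta^T,\qquad |c(\vartheta)|_1\le(1+\delta^2)h(\vartheta).$$

This gives the bound on $\nu$. Let $u_j$ be the coordinate vectors and $c_j^\pm=c(\theta_i\pm\delta u_j)$. Define

$$(Q_i\eta)_j=\frac{c_j^+\eta-c_j^-\eta}{2\delta},\qquad \ell_i\eta=\sum_{j=1}^d\frac{c_j^+\eta+c_j^-\eta-2\eta_i}{2\delta}.$$

The two identities follow. Put $g=\nabla h(\theta_i)$. If $\eta_i=|\eta|_\infty=1$, then

$$
|Q_i\eta-g|_1+\ell_i\eta=\sum_j\max_\pm\frac{c_j^\pm\eta-1\mp\delta g_j}{\delta}
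\le\sum_j\max_\pm\frac{(1+\delta^2)h(\theta_i\pm\delta u_j)-1\mp\delta g_j}{\delta}.
$$

The right side tends to zero with $\delta$, uniformly on $\{h=1\}$. ∎

## III. $\mathcal L_2$–$\mathcal L_\infty$ Filter Synthesis

**Theorem 1.** *Suppose that a $(\bar\gamma,\bar\mu)$-certificate exists. For any $0<\gamma<\bar\gamma$ and $\mu>\bar\mu$, some generalized filter attains $(\gamma,\mu)$. Moreover, for some $\alpha,\rho>0$,*

$$|e(t)|_\infty^2\le\mu^2\Big(\rho\,\mathrm e^{-\alpha t}|Ex(0)|^2+\int_0^t\mathrm e^{-\alpha(t-\tau)}|w(\tau)|^2d\tau\Big)\quad\text{a.e.}\tag{6}$$

**Proof.** Let $W_0$ be the certificate, and fix $\bar\mu<\mu_1<\mu_2<\mu$. Write $E_1^+$ for the pseudoinverse of $E_1$.

*Step 1: a strict certificate.* We first show that no $\gamma$-silent triple $(x,v,0)$ has $x\ne0$ and $W_0(E_1x)=0$.

If one did, every $(x+d,v',0)$ with $d$ small and $v'$ near $v$ would be strictly $\bar\gamma$-silent. Since $W_0$ is invariant under translation by $E_1x$, (4) would give $W_0'(E_1d;v')\le0$. Taking $d=\tau E_1^+v'$ with small $\tau>0$ gives $W_0(v')=0$. Thus $W_0$ would vanish near $v$, and hence everywhere. Then $H(x+d)=0$ for all small $d$, contradicting $H\ne0$.

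By compactness and homogeneity, $\gamma$-silent triples therefore satisfy

$$|x|^2+|v|^2\le c\,\big(W_0(E_1x)+|w|^2\big).\tag{7}$$

Choose $\kappa>0$ with $\kappa\|E_1\|<\bar\gamma-\gamma$. If $(x,v,w)$ is $\gamma$-silent and $x\ne0$, then $(x,v+\kappa E_1x,w)$ is strictly $\bar\gamma$-silent. By homogeneity of $W_0$,

$$W_0'(E_1x;v)\le|w|^2-2\kappa W_0(E_1x).$$

This also holds for $x=0$. Put $W=\nu^2=(\bar\mu/\mu_1)^2W_0+\epsilon_0|\cdot|^2$, so that $\nu$ is a strictly convex norm. For small $\epsilon_0>0$, (7) gives $\beta>0$ such that

$$W'(E_1x;v)\le|w|^2-\beta|x|^2\quad\text{on $\gamma$-silent triples}.\tag{8}$$

Let $P$ be the orthogonal projector onto $(\operatorname{range}\mathcal B_2)^\perp$. The minimum of $|[v;0]-\mathcal Ax-\mathcal Bw|$ over $v,w$ is $|P\mathcal A_2x|$. Hence

$$|Hx|_\infty\le\mu_1\nu(E_1x)\quad\text{whenever }|P\mathcal A_2x|<\bar\gamma|x|.\tag{9}$$

*Step 2: gains for one direction.* Let $h$ be dual to $\nu$, and fix $\theta$ with $h(\theta)=1$. Let the columns of $K$ be an orthonormal basis of $\ker E_1$, and put $G=\mathcal A_2K$. For free variables $(\tau,\chi,p,w)$, define

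$$x=\tau E_1^+\xi_\theta+K\chi,\qquad [v;r]=\mathcal Ax+p+\mathcal Bw,$$

$$q_0=2\tau\theta^Tv-|w|^2,\qquad q_1=\gamma^2|x|^2-|p|^2.$$

If $r=0$ and $q_1\ge0$, then $(x,v,w)$ is $\gamma$-silent. Since $2\tau\theta$ is a subgradient of $W$ at $\tau\xi_\theta$, (8) gives $q_0\le-\beta|x|^2$. If also $q_0\ge0$, then $x=0$, so $\tau,\chi,p$ vanish, and then $w=0$. By Lemma 1, some $q=q_0+\lambda q_1$ with $\lambda>0$ is negative definite on $\{r=0\}$.

Put $\Pi=(\mathcal B_2\mathcal B_2^T+\lambda^{-1}I)^{-1}$. The minimum of $|w|^2+\lambda|p|^2$ subject to $p_2+\mathcal B_2w=d$ is $d^T\Pi d$. When $\tau=0$ we have $r=G\chi+d$. Negativity of $q$ on $\{\tau=0,r=0\}$ therefore gives $G^T\Pi G\succ\lambda\gamma^2I$. Set

$$Z=(G^T\Pi G)^{-1}G^T\Pi.$$

Then $ZG=I$, and $GZ$ is a $\Pi$-orthogonal projector. Consequently

$$\lambda\gamma^2|Zd|^2<d^T\Pi d\le\lambda|d|^2\qquad(d\ne0).\tag{10}$$

In particular $\gamma\|Z\|<1$. On $\{\tau=0,Zr=0\}$ we have $\chi=-Zd$, so (10) also shows that $q$ is negative definite there.

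Thus $q$ is strictly concave on the affine space $\{\tau=1,Zr=0\}$. Its maximum on the nonempty affine subspace $r=0$ is attained and is negative. A Lagrange multiplier $L$ for this constraint gives

$$q-2L^Tr<0\quad\text{on }\{\tau=1,\ Zr=0\}.\tag{11}$$

Now take $p=Ux$ with $\|U\|\le\gamma$. Since $\gamma\|Z\|<1$, the equations $E_1x=\xi$ and $Zr=0$ determine $x$ linearly from any $(\xi,w)$. On their solutions,

$$\theta^Tv-L^Tr=a^T\xi+b^Tw,\tag{12}$$

where $a,b$ are continuous in $(\theta,U)$ for fixed $Z,L$. Taking $\xi=\xi_\theta$ and $w=b$ in (11), and using $q_1\ge0$, gives $2a^T\xi_\theta+|b|^2<0$.

The ball of matrices $U$ is compact, so the same $Z,L$ work for nearby $\theta$. A finite cover of $\{h=1\}$ yields $\alpha,\Lambda>0$ such that every $\theta$ has gains $Z,L$ with

$$2a^T\xi_\theta+|b|^2\le-2\alpha,\qquad|a|\le\Lambda\qquad\text{for all }\|U\|\le\gamma.\tag{13}$$

*Step 3: the differential part.* Apply Lemma 2 to $\nu$, with $2\Lambda\epsilon\le\alpha$ and $(1+\epsilon)\mu_1<\mu_2$. Let $Z_i,L_i$ be the gains for $\theta_i$. Define

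$$
\begin{aligned}
\hat x_i&=E_1^+Q_i\zeta+K\chi_i,\qquad 0=Z_iR_2(t,\hat x_i),\\
\dot\zeta_i&=\theta_i^TR_1(t,\hat x_i)-L_i^TR_2(t,\hat x_i)+\Lambda\ell_i\zeta,\qquad\zeta(0)=0.
\end{aligned}\tag{14}
$$

Since $Z_iG=I$ and $\gamma\|Z_i\|<1$, each algebraic equation is a contractive fixed-point equation for $\chi_i$. Its solution is measurable in $t$, Lipschitz in $\zeta$, and square integrable at $\zeta=0$. Hence (14) has a unique solution on every $[0,T]$.

Put $\tilde\zeta=\Theta\xi-\zeta$. Then $E_1(x-\hat x_i)=Q_i\tilde\zeta$. By (1) and (2),

$$[v;r]:=[\dot\xi;0]-R(t,\hat x_i)=(\mathcal A+U_i)(x-\hat x_i)+\mathcal Bw,\qquad Z_ir=0.$$

Using (12) and $\ell_i\Theta=0$, we obtain

$$\dot{\tilde\zeta}_i=a^TQ_i\tilde\zeta+b^Tw+\Lambda\ell_i\tilde\zeta.$$

The function $V=|\tilde\zeta|_\infty^2$ is absolutely continuous. At almost every $t$, $\dot V=2\tilde\zeta_i\dot{\tilde\zeta}_i$ for a maximizing index $i$. If $V>0$, put $\eta=\tilde\zeta/\tilde\zeta_i$. Then (5) and (13) give

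$$
\begin{aligned}
\dot V&=2V\big(a^TQ_i\eta+\Lambda\ell_i\eta\big)+2\tilde\zeta_ib^Tw\\
&\le V\big(2a^T\xi_{\theta_i}+2\Lambda\epsilon+|b|^2\big)+|w|^2\le-\alpha V+|w|^2.
\end{aligned}
$$

The last bound also holds when $V=0$, and $V(0)\le\rho|Ex(0)|^2$ for some $\rho$. To prove (6), it remains to construct an output with $|e|_\infty\le\mu|\tilde\zeta|_\infty$.

*Step 4: the output.* We use the following consequence of the Hahn–Banach theorem. If $|Hx|_\infty\le\mu|Sx|_\infty$ for all $x$, then $H=\hat CS$ for a matrix $\hat C$ whose rows have sum norm at most $\mu$.

Suppose first that some nonzero $x_0\in\ker E_1$ has $|P\mathcal A_2x_0|\le\gamma|x_0|$. For any $x$, (9) applies to $x\pm\tau x_0$ when $\tau$ is large. Averaging gives

$$|Hx|_\infty\le\mu_1\nu(E_1x)\le\mu|\Theta E_1x|_\infty.$$

Write $H=\hat C\Theta E_1$ and take $z_F=\hat C\zeta$.

Otherwise, the set

$$\mathcal T=\{x:\ |P\mathcal A_2x|\le\gamma|x|,\ |\Theta E_1x|_\infty\le1\}$$

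is compact, and $|Hx|_\infty<\mu_2$ on it by (9). For small $\epsilon_1>0$, the strictly convex norm

$$\bar\nu(x)=\big(\mu_2^{-2}|Hx|_\infty^2+\epsilon_1|x|^2\big)^{1/2}$$

is less than one on $\mathcal T$. By compactness there is $\delta>0$ such that each $x$ with $\bar\nu(x)=1$ satisfies

$$|\Theta E_1x|_\infty\ge1+\delta\quad\text{or}\quad|P\mathcal A_2x|-\gamma|x|\ge\delta.$$

In the first case let $c$ be a signed coordinate vector attaining the maximum, and put $m=0$. In the second put $c=0$, and let $m$ have length $1+1/\delta$ in the direction $P\mathcal A_2x$. In both cases $|c|_1\le1$ and $m^T\mathcal B_2=0$. Moreover, for every $\|U\|\le\gamma$,

$$g^Tx\ge1+\delta,\qquad g^T:=c^T\Theta E_1+m^T(\mathcal A_2+U).\tag{15}$$

All these vectors $g$ are bounded by a constant $\bar\Lambda$.

Apply Lemma 2 to $\bar\nu$, with tolerance $\bar\epsilon$ satisfying $\bar\Lambda\bar\epsilon\le\delta$ and $(1+\bar\epsilon)\mu_2\le\mu$. Denote the resulting objects by $\bar\Theta,\bar Q_i,\bar\ell_i$, and the points $\xi_{\theta_i}$ by $\bar x_i$. Choose $c_i,m_i$ for $\bar x_i$ as above. Add to (14) the algebraic equations

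$$\Gamma_i(t,\psi):=c_i^T\Theta E_1\bar Q_i\psi+m_i^TR_2(t,\bar Q_i\psi)-\bar\Lambda\bar\ell_i\psi=c_i^T\zeta.\tag{16}$$

Let $\psi\ne\psi'$, choose $i$ maximizing $|\psi_i-\psi_i'|$, and put $\eta=(\psi-\psi')/(\psi_i-\psi_i')$. By (2), (5) and (15),

$$\frac{\Gamma_i(t,\psi)-\Gamma_i(t,\psi')}{\psi_i-\psi_i'}=g^T\bar Q_i\eta-\bar\Lambda\bar\ell_i\eta\ge g^T\bar x_i-\bar\Lambda\bar\epsilon\ge1.$$

Therefore

$$|\Gamma(t,\psi)-\Gamma(t,\psi')|_\infty\ge|\psi-\psi'|_\infty.\tag{17}$$

The continuous map $\Gamma(t,\cdot)$ is thus injective with closed image. Its image is open by invariance of domain, so it is bijective. The unique solution of (16) is measurable in $t$, and it is square integrable by (17).

Along a plant trajectory, $m_i^TR_2(t,x)=0$, so $\Gamma_i(t,\bar\Theta x)=c_i^T\Theta\xi$. Now (17) gives $|\bar\Theta x-\psi|_\infty\le|\tilde\zeta|_\infty$. Finally, $|Hx|_\infty\le\mu_2\bar\nu(x)\le\mu|\bar\Theta x|_\infty$ for all $x$. Write $H=\hat C\bar\Theta$ and take $z_F=\hat C\psi$.

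In both cases the filter has the form $(\Sigma_o)$ and satisfies $|e|_\infty\le\mu|\tilde\zeta|_\infty$. ∎

## IV. Converting the Filter Search into a Convex Problem

We now show that the certificate is necessary.

**Theorem 2.** *If a generalized filter attains $(\gamma,\mu)$, then a $(\gamma,\mu)$-certificate exists.*

**Proof.** We use only affine nonlinearities. Fix $T$ and a measurable $U$ with $\|U(t)\|\le\gamma$. A *test signal* $(x,w,f)$ has $Ex$ absolutely continuous, $x,w,\frac d{dt}Ex\in\mathcal L_2[0,T]$, and $f$ bounded and measurable. Define $u,y$ by

$$\big[\tfrac d{dt}Ex-u;\ y\big]=([A;C]+U)x+[B;D]w+Mf.$$

Run the filter with this $y$ and with $\Omega(t,x)=U(t)x+[u(t);0]$. By uniqueness, the error $e_U(x,w,f)$ is linear in the test signal. Also, prefixing an interval on which $u$ and $y$ vanish only delays $z_F$, whatever $U$ is on that interval. If $|f|\le|Nx|$, the test signal is a trajectory of $(\Sigma_s)$.

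*Step 1: the error does not depend on $f$.* This is clear if $N=0$. Otherwise, delay $U$ and $f$ by one time unit, extending them by zero. Take $x(t)=\min(t,1)x_*$ with $|Nx_*|\ge\sup|f|$. Both $(x,0,f)$ and $(x,0,0)$ are trajectories, and both errors vanish by (3). Subtracting and removing the delay gives $e_U(0,0,f)=0$. We may therefore write $e_U(x,w)$, and (3) holds for all test signals.

*Step 2: a convex function.* For $x_0\in\mathbb R^n$, define

$$V(x_0)=\sup\Big\{\mu^{-2}\operatorname*{ess\,sup}_t|e_U(x,w)(t)|_\infty^2-\int_0^T|w|^2\Big\},$$

over all $T$, $U$ and test signals with $Ex(0)=Ex_0$. By (3), $0\le V(x_0)\le\rho|Ex_0|^2$.

The peak of $|e|_\infty$ is the supremum of $\int g^Te$ over functions $g$ with $\int|g|_1\le1$. Fix $T,U,g$ and put $\varphi(x,w)=\mu^{-1}\int g^Te_U(x,w)$. By linearity and (3),

$$\varphi(x,w)=a^Tx_0+\varphi(0,w)$$

for some vector $a$. The supremum of $\varphi^2-\int|w|^2$ over $w$ is finite and depends only on $a^Tx_0$. It is even and homogeneous of degree two, so it is a nonnegative multiple of $(a^Tx_0)^2$. Thus $\sqrt V$ is a finite-valued supremum of absolute values of linear forms, and is a seminorm.

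*Step 3: the inequalities.* Let $(x_0,v,w_0)$ be strictly $\gamma$-silent, and let $E_1d=v$. Take $x(t)=x_0+td$ and $w=w_0$ on $[0,\tau]$. For small $\tau$, the function $p=[v;0]-\mathcal Ax-\mathcal Bw_0$ satisfies $|p|<\gamma|x|$. Put $U=Y^Tpx^T/|x|^2$. Then $Y$ annihilates

$$[Ed;0]-([A;C]+U)x-[B;D]w_0,$$

so this vector equals $Mf$ for a bounded $f$. The resulting test signal has $u=0$ and $y=0$, and the filter stays at rest. Appending arbitrary test signals gives

$$V(x_0)\ge V(x_0+\tau d)-\tau|w_0|^2,\qquad V(x_0)\ge\mu^{-2}|Hx_0|_\infty^2-\tau|w_0|^2.$$

Hence $|Hx_0|_\infty^2\le\mu^2V(x_0)$, and $V'(x_0;d)\le|w_0|^2$ whenever $E_1d=v$.

Add large multiples of $k\in\ker E_1$ to $d$. This gives $V'(x_0;\pm k)\le0$, so $V'(x_0;k)=0$ by sublinearity. Therefore $x_0$ minimizes $V$ on $x_0+\ker E_1$. The function

$$W(\xi)=\inf\{V(x):E_1x=\xi\}$$

is the square of a seminorm. It satisfies $W(E_1x_0)=V(x_0)$ and $W(E_1x_0+\tau v)\le V(x_0+\tau d)$, which proves (4). ∎

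**Corollary 1.** *Let $\mu^*(\gamma)$ be the infimum of the levels attained by generalized filters, and let $\mu_c(\gamma)$ be the infimum of the levels admitting a certificate, with $\inf\emptyset=\infty$. Then*

$$\mu_c(\gamma)\le\mu^*(\gamma)\le\lim_{\bar\gamma\downarrow\gamma}\mu_c(\bar\gamma).$$

*In particular, $\mu^*(\gamma)=\mu_c(\gamma)$ for all but countably many $\gamma$.*

**Proof.** Apply Theorems 1 and 2. The function $\mu_c$ is nondecreasing, so it has at most countably many discontinuities. ∎

The constraints (4) are convex in $(W,\mu^{-2})$. The search over orders, numbers of copies and gains has thus become a convex problem for one function on $\mathbb R^s$.

**Remark 1.** The proof of Theorem 2 uses only linearity and the delay property. It therefore also covers linear filters driven by $(u,y)$ whose matrices are scheduled by the current value of $U(t)$. Whatever those filters guarantee for affine plants, constant-gain copies guarantee for all Lipschitz plants, up to the margins in Theorem 1.

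**Remark 2.** Suppose $M=0$ and $E$ is square. Suppose also that the block of $A$ between orthonormal bases of the left and right null spaces of $E$ has all singular values above $\gamma$. This is a uniform index-one condition. Each $(U,Ex_0,w)$ then determines exactly one $x$ with $u=0$, and the proof works with these signals alone. In this case Theorem 2 also holds under the normalization $\Omega(t,0)=0$ of [1]. In other cases we claim only sufficiency under that normalization.

## V. Numerical Examples

In the first two examples,

$$E=H=I_2,\qquad C=[1\ \ 0],\qquad M=0,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},$$

and $B,D$ are arbitrary. We write $\phi$ for the polar angle, $o=(\cos\phi,\sin\phi)^T$, and $U=[U_1;U_2]$ in accordance with $\Omega=[\Phi;\Psi]$.

### A. Several Copies Succeed Where the Original Structure Fails

**Proposition 1.** *Let $A=-0.64I+\omega J$ and $\gamma=1$. For all sufficiently large $\omega$, some generalized filter attains a finite level. No filter with the structure of [1],*

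$$\dot x_F=A_Fx_F+B_Fy+\mathcal E\,\Omega(t,x_F),\qquad z_F=C_Fx_F+\mathcal E_3\Psi(t,x_F),\qquad x_F\in\mathbb R^2,$$

*attains a finite level, even on the subclass $\Omega=U(t)x$.*

**Proof.** *Existence.* The mean of $|\sin\phi|$ is $2/\pi<0.638$. Hence there is a smooth $\pi$-periodic function $k$ with $k'+|\sin\phi|\le0.638$. The function $\nu(x)=|x|\exp(k(\phi)/\omega)$ is a norm for large $\omega$, because its restriction to the circle satisfies $\nu''+\nu>0$.

A $1$-silent triple with $w=0$ has $v=Ax+p$ and $|p|\le|x||\sin\phi|$. For $x\neq0$ and large $\omega$,

$$(\log\nu)'(x;v)\le-0.64+k'+|\sin\phi|+\max|k'|/\omega<0.$$

The $1$-silent triples with $|x|^2+|w|^2=1$ form a compact set. On it, $\epsilon(\nu^2)'(x;v)<|w|^2$ for small $\epsilon>0$. This strict inequality persists for some $\bar\gamma>1$. Thus $\epsilon\nu^2$ is a certificate at a finite level, and Theorem 1 applies.

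*Reduction to a static gain.* Suppose the displayed filter attains a finite level on the subclass. Take $w=0$. Let $m(x,x_F)$ be the supremum, over $U(\cdot)$, of the peak error from the initial state $(x,x_F)$. This is a seminorm on the subspace where it is finite, which contains $\mathbb R^2\times\{0\}$. It does not increase along solutions, so its kernel $\mathcal N$ is invariant for every $U$.

If $x=0$ on $\mathcal N$, then $|x|\le c\,m$, and all plant solutions are bounded. This is false for $U=[I;0]$. Hence $\mathcal N$ contains a point with $x\ne0$. By invariance, and because $U_1x$ has arbitrary direction, $\mathcal N$ projects onto the whole $x$-plane.

On $\mathcal N$ we have $x=C_Fx_F+\mathcal E_3U_2x_F$ for every $U$. Thus $C_F$ is invertible, $\mathcal E_3=0$, and $\mathcal N$ is the graph of $S=C_F^{-1}$. Invariance now reads

$$S(A+U_1)=(A_F+\mathcal EU)S+B_F(C+U_2).$$

Its linear part is $[S\ \ {-B_F}]U=\mathcal EUS$. Taking $U$ of rank one shows that every nonzero vector is an eigenvector of $S^T$, so $S=\kappa I$. With $L=B_F/\kappa$, we get $\mathcal E=[I\ \ {-L}]$, $A_F=A-LC$ and

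$$\dot e=(A-LC+U_1-LU_2)e.$$

*Instability for every $L$.* Let $\phi$ be the angle of $e$. For a periodic function $\sigma$ with $|\sigma-\cos\phi|\le1$, choose

$$U_1=\sqrt{1-(\sigma-\cos\phi)^2}\;oo^T,\qquad U_2=(\sigma-\cos\phi)o^T.$$

Then $\|U\|=1$, $\dot\phi=\omega-\sigma L^TJo$, and

$$\tfrac d{dt}\log|e|=g(\phi):=-0.64+\sqrt{1-(\sigma-\cos\phi)^2}-\sigma L^To.$$

If $|L|\le16$, put $\rho_0=\pi/(4\sin75^\circ)$ and

$$\sigma=\cos\phi-\rho_0\operatorname{sgn}(\cos\phi)\,\mathbf 1_{\{|\cos\phi|\ge\cos75^\circ\}}.$$

Then $|\sigma|\le1$, and $\sigma o$ has mean zero. The mean of $g$ is $-0.64+\frac16+\frac56\sqrt{1-\rho_0^2}>0.01$.

If $|L|>16$, put

$$\sigma=-\frac8{|L|}\operatorname{sgn}(L^To)\,\mathbf 1_{\{|\cos\phi|\le1/2\}}.$$

The integral of $|\sin|$ over an arc of length $\pi/3$ is at least $2-\sqrt3$. The mean of $g$ is therefore at least $-0.64+8(2-\sqrt3)/\pi>0.04$.

In both cases $|\sigma||L|\le16$. So $g$ and $\dot\phi-\omega$ are bounded uniformly in $L$. For large $\omega$, independently of $L$, the increment $\int_0^{2\pi}g/\dot\phi\,d\phi$ of $\log|e|$ per revolution is positive. This contradicts (3). ∎

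### B. No Number of Copies Replaces a General Estimator

**Proposition 2.** *Let $A=aI+J$ with $a>1$, and let $1/a<\gamma<1$. No generalized filter attains a finite level. Yet each $\Omega\in\mathrm{Lip}_\gamma$ has a causal estimator satisfying (3), with constants independent of $\Omega$.*

**Proof.** Suppose $W=\nu^2$ is a certificate. For $x_\pm=(\pm\gamma,1)^T$, the triples $(x_\pm,Ax_\pm,0)$ are strictly $\gamma$-silent. By (4) and convexity, $W(x_\pm-Ax_\pm/a)\ge W(x_\pm)$. That is, $\nu(Jx_\pm)\ge a\nu(x_\pm)$.

Each $Jx_\pm$ is a combination of $x_+$ and $x_-$ whose coefficients have absolute sum $1/\gamma$. Since $a>1/\gamma$, we get $\nu(x_\pm)=0$. This contradicts the second inequality in (4). Theorem 2 gives the first claim.

For the second, the difference of two trajectories with the same output satisfies

$$\dot d=(A+U_1)d+B\tilde w,\qquad 0=(C+U_2)d+D\tilde w.$$

On a window of length $2\pi/(1-\gamma)$, let $d^0$ solve the homogeneous state equation with the same initial value. Both $\sup|d-d^0|$ and the $\mathcal L_2$ norm of $(C+U_2)d^0$ are bounded by a constant times $\|\tilde w\|_{\mathcal L_2}$.

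If $d^0\ne0$, its angular speed lies in $[1-\gamma,1+\gamma]$. It therefore spends a time bounded away from zero in the sector $|\cos\phi|\ge(1+\gamma)/2$. There, $|(C+U_2)d^0|\ge(1-\gamma)|d^0|/2$. By Gronwall's inequality, $|d|$ is bounded throughout the window by a constant times $\|\tilde w\|_{\mathcal L_2}$. Including the initial window, we obtain

$$|d(t)|^2\le c^2\Big(|d(0)|^2+\int_0^t|\tilde w|^2\Big).$$

Following McShane's extension formula [13], set

$$z_{F,j}(t)=\inf\Big\{x_j(t)+c\Big(|x(0)|^2+\int_0^t|w|^2\Big)^{1/2}\Big\},$$

over all trajectories consistent with $y$ on $[0,t]$. The preceding bound and the triangle inequality give (3) with $\mu=c$ and $\rho=1$. ∎

Letting $a\to\infty$ shows that constant gains can lose an unbounded factor in the admissible Lipschitz constant.

### C. The Example of [1]

Here

$$E=\begin{bmatrix}2&3\\4&6\end{bmatrix},\quad A=\begin{bmatrix}1&12\\-6&-15\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad C=[1\ \ 0],\quad D=0.2,\quad H=0.5I,$$

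with $\Phi=\frac12(\sin x_2,\sin x_1)^T$ and $\Psi=0$. Put $\eta=2x_1+3x_2$.

First omit the uncertainty. Eliminating $w$ from a $1$-silent triple gives, for some $p\in\mathbb R^3$ with $|p|\le|x|$,

$$39x_2=-3x_1-2p_1+p_2+5p_3,\qquad 13\dot\eta=-64x_1+5p_1+4p_2-45p_3.$$

The first equation gives $|x_2|\le0.26|x_1|$ and $|x|\le1.04|x_1|$. Thus $\eta$ has the sign of $x_1$, and $|\eta|\ge|x|_\infty$. In the second equation the terms in $p$ total at most $48|x_1|$, so $\eta\dot\eta\le0$. Hence $W=\eta^2/\mu^2$ is a $(1,\mu)$-certificate for every $\mu>0$. Therefore $\mu^*(\gamma)=0$ for all $\gamma<1$.

Now include the uncertainty of [1]:

$$M_1=\begin{bmatrix}0.1&0.1\\-0.2&0.15\end{bmatrix},\qquad M_2=[-0.25\ \ 0.25],\qquad N=0.1I.$$

With $f=FNx$, eliminating $w$ through the algebraic equation gives

$$y=g(x)+[-0.33\ \ 0.24]f,\qquad g(x)=-0.6x_1-7.8x_2+0.1\sin x_1-0.2\sin x_2.$$

Take $x=\chi(3,-2)^T+(\eta/2,0)^T$ with $\eta(0)=0$ and constant $\chi\in\{1,1+\delta\}$. Choose the least-norm $f$ making $y\equiv g(3,-2)$. The algebraic and differential equations then determine $w$ and $\eta$. For small fixed $\delta>0$ and small $T$, we have $|f|\le|Nx|$.

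The two trajectories have the same output on $[0,T]$. Their values of $z$ differ by at least $\delta$, while their disturbance energies are $O(T)$. Thus no causal filter has a finite energy-to-peak gain from $Ex(0)=0$, and the value $0.1453$ reported in [1] is not a worst-case guarantee. Consistently with this, the second LMI of [1, Theorem 1] requires $E^TP_1\succ0$, which is impossible for singular $E$.

## VI. Conclusion

For filters that must serve a whole Lipschitz class, we have identified the energy-to-peak limit of the constant-gain structure, up to arbitrarily small margins. It is set by convex storage functions on the silent motions. The enlarged structure can succeed where the original one fails, and can fail where a general causal estimator succeeds. We have not bounded the number of copies needed, or decided whether one copy with sufficiently high order can replace them. The exact level for the Euclidean peak of a vector output is also left open.
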